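# A SHORT CONVERGENCE PROOF FOR AN APPROXIMATE PROXIMAL POINT ALGORITHM FOR CO-COERCIVE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Bnouhachem, Noor, Khalfaoui and Sheng (Hacet. J. Math. Stat. **41**, 103–117, 2012) for their modified logarithmic-quadratic proximal (LQP) method. The assumptions are theirs: the problem is solvable, the mapping is co-coercive with modulus $c$, the predictors pass an accuracy test, and the proximal parameters stay in a compact subinterval of $(0,4c(1-\mu))$, where $\mu$ is the LQP parameter. We observe that the search direction lies componentwise between two simple vectors, so that the contraction estimate follows from expanding a square. The argument also shows that, for parameters in this open interval, a sharp divergence condition can replace the uniform bounds.

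**Keywords:** Nonlinear complementarity problems, Co-coercive operator, Logarithmic-quadratic proximal method, Fejér monotonicity.

**2000 AMS Classification:** 90C33, 65K05.

## 1. Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

The LQP method of Auslender, Teboulle and Ben-Tiba [1] treats this problem by proximal steps that remain in the open orthant. Each step requires solving a nonlinear system. To reduce this cost, He, Liao and Yuan [5] and Xu, He and Yuan [8] combined an inexact step with an explicit correction. Bnouhachem, Noor, Khalfaoui and Sheng [2] introduced another correction direction and step size, and established convergence for solvable co-coercive problems under bounds on the proximal parameters [2, Theorem 4.2]. A further variant appears in [3].

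The proof in [2] is the only one we know for their method. It quotes an LQP inequality and applies it at two different points, once in a long estimate of the projection step and once in a separate lemma on the prediction residual. It merges the results by completing squares, treats two cases for the step size, and refers to other papers for the passage to the limit.

In this paper we prove the same theorem by using the order of $\mathbb R^n$. The search direction turns out to be $s-w$, where $s$ is a multiple of the sum of two values of $F$ and $w\ge0$ is a slack vector. It therefore lies between $s-2w$ and $s$. The first vector bounds the norm of the projected point, and the second bounds its inner product with a solution. These two bounds give the central estimate of [2] directly. We need neither the LQP inequality, nor the variational inequality of the projection, nor the residual lemma, nor a case distinction. Every step is proved below, including the passage to the limit.

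Several ingredients are known. Lemma 2.3 is a form of the transportation formula of Monteiro and Svaiter [7, Lemma 2.8]. Identity (3.5) is the algebra underlying [1, Lemma 2]. Analysing a projected step through the length of an auxiliary direction is familiar from projection and contraction methods [4, 6]. The bounds on the step size are essentially those of [2], and the final limit argument is the standard one for Fejér monotone sequences. Our contribution is the order comparison in Lemma 2.1 and Theorem 3.2. The proof of the main theorem ends in Section 4, and Section 5 contains an extension.

## 2. Preliminaries

Inequalities between vectors are componentwise. We write $P$ for the projection onto $\mathbb R^n_+$, so $P(v)_j=\max\{v_j,0\}$.

**2.1. Lemma.** *Let $x,u,g,d,s\in\mathbb R^n$ with $u\ge0$ and $g\le d\le s$, and let $\alpha\ge0$. Then*

$$\|P(x-\alpha d)-u\|^2\le\|x-u\|^2-2\alpha\,(g^Tx-s^Tu)+\alpha^2\|g\|^2. \tag{2.1}$$

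*Proof.* The point $z=P(x-\alpha d)$ satisfies $0\le z_j\le|x_j-\alpha g_j|$ and $z_j\ge x_j-\alpha s_j$. Hence

$$\|z\|^2-2z^Tu+\|u\|^2\le\|x-\alpha g\|^2-2(x-\alpha s)^Tu+\|u\|^2,$$

which is (2.1). □

**2.2. Definition.** $F$ is *co-coercive with modulus* $c>0$ if

$$(F(u)-F(v))^T(u-v)\ge c\|F(u)-F(v)\|^2\qquad\text{for all }u,v\ge0.$$

From now on $F$ has this property, and the solution set $\Omega^*$ of (1.1) is nonempty. By the Cauchy–Schwarz inequality, $F$ is Lipschitz continuous with constant $1/c$.

**2.3. Lemma.** *For $x^*\in\Omega^*$ and $u,v\ge0$,*

$$F(u)^T(v-x^*)\ge-\frac1{4c}\|u-v\|^2. \tag{2.2}$$

*Proof.* Put $h=F(u)-F(x^*)$. Since $F(x^*)^T(v-x^*)=F(x^*)^Tv\ge0$,

$$F(u)^T(v-x^*)\ge h^T(u-x^*)-h^T(u-v)\ge c\|h\|^2-\|h\|\,\|u-v\|\ge-\frac1{4c}\|u-v\|^2.\qquad\square$$

## 3. The method

We recall the method of [2]. Fix $\mu,\eta,\rho\in(0,1)$ and $x^0>0$. Iteration $k$ starts from $x^k>0$ and uses a parameter $\beta_k>0$.

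**Prediction step.** For each $j$, let $\tilde x^k_j$ be the unique positive root of

$$\beta_kF_j(x^k)+\tilde x^k_j-(1-\mu)x^k_j-\mu\,\frac{(x^k_j)^2}{\tilde x^k_j}=0. \tag{3.1}$$

The parameter $\beta_k$ is required to pass the accuracy test

$$\beta_k\|F(\tilde x^k)-F(x^k)\|\le\eta\|x^k-\tilde x^k\|. \tag{3.2}$$

(Any $\beta_k\le\eta c$ passes it.)

**Correction step.** With $\lambda_k=\beta_k/(1+\mu)$ and $e^k=x^k-\tilde x^k$, set

$$x^{k+1}=\rho x^k+(1-\rho)P(x^k-\alpha_kd^k),\qquad d^k=e^k+\lambda_kF(\tilde x^k). \tag{3.3}$$

Then $x^{k+1}\ge\rho x^k>0$. The step size $\alpha_k$, given in Section 4, is built from

$$D^k=e^k+\lambda_k\big(F(\tilde x^k)-F(x^k)\big),\qquad \delta_k=\frac{1-\mu-\beta_k/(4c)}{1+\mu}. \tag{3.4}$$

Define the slack vector $w^k=\lambda_kF(x^k)-e^k$. Multiplying (3.1) by $\tilde x^k_j$ and rearranging gives $(1+\mu)\,w^k_j\tilde x^k_j=\mu\,(e^k_j)^2$. Therefore

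$$w^k\ge0,\qquad (w^k)^T\tilde x^k=\frac{\mu}{1+\mu}\|e^k\|^2. \tag{3.5}$$

This is all that we shall use about (3.1).

**3.1. Remark.** If $e^k=0$, then (3.1) gives $F(x^k)=0$. In that case $x^k\in\Omega^*$ and the method stops. We therefore assume that $e^k\ne0$ for all $k$.

**3.2. Theorem.** *Let $\varphi_k=(e^k)^TD^k+\delta_k\|e^k\|^2$. For every $x^*\in\Omega^*$ and every step size $\alpha_k\ge0$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\rho)\,\alpha_k\big(2\varphi_k-\alpha_k\|e^k+D^k\|^2\big). \tag{3.6}$$

*Proof.* Drop the index $k$, and put $s=\lambda\big(F(x)+F(\tilde x)\big)$ and $g=e+D$. Substituting $e=\lambda F(x)-w$ into the definitions of $d$ and $g$ gives

$$d=s-w,\qquad g=s-2w.$$

Since $w\ge0$, we have $g\le d\le s$.

Now write $x=\tilde x+e$. By (3.5), and by (2.2) with $v=\tilde x$ and $u=x,\tilde x$,

$$
\begin{aligned}
g^Tx-s^Tx^*&=g^Te+s^T(\tilde x-x^*)-2w^T\tilde x\\
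&\ge e^TD+\Big(1-\frac{\lambda}{4c}-\frac{2\mu}{1+\mu}\Big)\|e\|^2=\varphi .
\end{aligned}
\tag{3.7}
$$

Lemma 2.1 thus yields

$$\|P(x-\alpha d)-x^*\|^2\le\|x-x^*\|^2-2\alpha\varphi+\alpha^2\|g\|^2 .$$

Inequality (3.6) follows from (3.3) and the convexity of $\|\cdot\|^2$. □

## 4. Convergence analysis

Fix $\gamma\in(0,2)$, which includes the range $[1,2)$ used in [2]. The step size of [2] is

$$\alpha_k=\gamma\min\{\delta_k,\alpha_k^*\},\qquad \alpha_k^*=\frac{(e^k)^TD^k}{\|D^k\|^2+2(e^k)^TD^k}. \tag{4.1}$$

**4.1. Theorem.** *Suppose that $0<\beta_k<4c(1-\mu)$ and that (3.2) holds. Then $\alpha_k^*\ge\frac14$, and for every $x^*\in\Omega^*$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tau_k\|e^k\|^2, \tag{4.2}$$

*where $\tau_k=\gamma(2-\gamma)(1-\rho)\min\{\delta_k,\frac14\}\,(\delta_k+1-\eta)>0$.*

*Proof.* Drop the index $k$ and note that $\delta>0$. By (3.2), $\|D-e\|\le\eta\|e\|$. The Cauchy–Schwarz inequality gives $e^TD\ge(1-\eta)\|e\|^2>0$, and squaring $\|D-e\|\le\|e\|$ gives $\|D\|^2\le2e^TD$. Hence $\alpha^*\ge\frac14$ and $\varphi\ge(\delta+1-\eta)\|e\|^2$.

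Since both $\alpha\le\gamma\delta$ and $\alpha\le\gamma\alpha^*$,

$$\alpha\|e+D\|^2=\alpha\|e\|^2+\alpha\big(\|D\|^2+2e^TD\big)\le\gamma\varphi .$$

The decrease in (3.6) is therefore at least $(1-\rho)(2-\gamma)\alpha\varphi\ge\tau_k\|e\|^2$. □

We can now prove the main theorem of [2].

**4.2. Theorem.** *Let $F$ be co-coercive with modulus $c$, and let $\Omega^*\neq\emptyset$. Suppose that, for all $k$, the test (3.2) holds and*

$$0<\beta_l\le\beta_k\le\beta_u<4c(1-\mu). \tag{4.3}$$

*Then the sequence $\{x^k\}$ generated by (3.1), (3.3) and (4.1) converges to a solution of (1.1).*

*Proof.* By (4.3), $\inf_k\tau_k>0$. So (4.2) shows that $\{x^k\}$ is bounded and $e^k\to0$. Choose a subsequence along which $x^k\to x^\infty\ge0$. Along it, $\tilde x^k\to x^\infty$ and, since $\beta_k\ge\beta_l$,

$$w^k/\lambda_k=F(x^k)-e^k/\lambda_k\to F(x^\infty).$$

By (3.5), the vectors $w^k/\lambda_k$ are nonnegative, and their inner products with $\tilde x^k$ equal $\mu\|e^k\|^2/\beta_k\to0$. Hence $x^\infty\in\Omega^*$.

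Now (4.2) with $x^*=x^\infty$ shows that $\|x^k-x^\infty\|$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

**4.3. Remark.** The shorter proof loses nothing quantitatively. Inequality (3.6) is the estimate (3.25) of [2]. Moreover,

$$\min\{\delta,\tfrac14\}(\delta+1-\eta)\ge\min\{\delta^2,\tfrac{1-\eta}4\}\qquad(\delta>0),$$

so (4.2) implies the contraction inequality (4.9) of [2] with the constant given there.

**4.4. Remark.** In [2], condition (4.3) is imposed in Section 4 before the theorem, whose statement repeats only the lower bound. The upper bound cannot simply be omitted, so an adaptive rule for $\beta_k$ should enforce it. For example, take $n=1$, $F(x)=x$, $c=1$, $\mu=\frac78$ and $\beta_k=\eta=\frac12$. Then (3.2) holds and $\alpha_k=\delta_k=0$. Thus $x^k=x^0>0$ for all $k$, while $\Omega^*=\{0\}$.

## 5. Parameters without uniform bounds

Keeping one term that was discarded in (3.7) allows $\beta_k$ to approach either end of its interval.

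**5.1. Theorem.** *Theorem 4.2 remains true if (4.3) is replaced by*

$$0<\beta_k<4c(1-\mu)\ \text{ for all }k,\qquad \sum_k\beta_k\delta_k=\infty .$$

*If a sequence $\{\beta_k\}$ in this interval has $\sum_k\beta_k\delta_k<\infty$, then the conclusion fails for some admissible $F$ and some $x^0>0$.*

*Proof.* Fix $x^*\in\Omega^*$, and for $v\ge0$ put

$$R(v)=c\|F(v)-F(x^*)\|^2+F(x^*)^Tv\ge0 .$$

Co-coercivity gives $F(v)^T(v-x^*)\ge R(v)$. In (3.7) we bounded $F(\tilde x^k)^T(\tilde x^k-x^*)$ below by $0$. Using $R(\tilde x^k)$ instead adds $2(1-\rho)\alpha_k\lambda_kR(\tilde x^k)$ to the decrease in (4.2).

Since $0<\delta_k<1$, both $\alpha_k$ and $\tau_k$ are at least a fixed positive multiple of $\delta_k$. Summing over $k$ and using $\beta_k<4c$, we obtain

$$\sum_k\beta_k\delta_k\big(\|e^k\|^2+R(\tilde x^k)\big)<\infty .$$

Hence $e^k\to0$ and $R(\tilde x^k)\to0$ along a subsequence. As $\{x^k\}$ is bounded, it has a cluster point $x^\infty\ge0$ with $R(x^\infty)=0$. This means that $F(x^\infty)=F(x^*)\ge0$ and $F(x^\infty)^Tx^\infty=0$, so $x^\infty\in\Omega^*$. Convergence of the whole sequence follows from (4.2) as before.

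For the second assertion, take $n=1$ and $F\equiv1$. This mapping is co-coercive with every modulus, (3.2) always holds, and $\Omega^*=\{0\}$. Here $d^k=2\lambda_k-w^k\le2\beta_k$ and $0<\alpha_k\le2\delta_k$, so $x^{k+1}\ge x^k-4\beta_k\delta_k$. If $x^0>4\sum_k\beta_k\delta_k$, the iterates stay bounded away from $0$. □

## 6. Concluding remarks and outlook

The proof of Theorem 4.2 uses the direction $d^k$ only through the inequalities $e^k+D^k\le d^k\le\lambda_k\big(F(x^k)+F(\tilde x^k)\big)$. The theorem therefore holds, with the same step size, for every choice of directions between these two vectors. The direction of [2] is their midpoint. We have not examined whether another choice performs better in computations.

The argument relies on the componentwise form of the projection, and we make no claim for variational inequalities over general convex sets.
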